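# Extremile majorants: Exact aggregation of independent heavy-tailed risks

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic Value at Risk of a sum of independent losses is obtained exactly by adding curves attached to the separate losses, but it is infinite under heavy tails. We ask which risk measures are bounded above by a law-invariant coherent measure that obeys the same aggregation rule and is finite on $L^p$. For coherent risk measures on $L^p$ with $1<p<2$ the answer is complete: such a majorant exists if and only if the scenario densities have bounded negative moments of order $(2-p)/(p-1)$. At any level $\tau\in(1/2,1)$, and for $1\le p<\infty$, the expectile has such a majorant exactly when $p>1$, the extremile exactly when $p>\log_2(4\tau)$, and the quantile and the Expected Shortfall for no $p$. The majorants allocate capital among independent risks so that no share rises when the pool grows. Their construction is explicit, although its constants are very large.

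## 1 Introduction

Let $X$ be an integrable loss with quantile function $t\mapsto q_t(X)$. For $\tau\in[1/2,1)$, Daouia, Gijbels and Stupfler (2019) define its extremile as

$$\xi_\tau(X)=\int_0^1J_\tau(t)\,q_t(X)\,dt,\qquad J_\tau(t)=r\,t^{r-1},\qquad r=r(\tau)=\frac{\log(1/2)}{\log\tau}.\tag{1}$$

For integer $r$ this is the expected maximum of $r$ independent copies of $X$. Like the expectile $e_\tau$ and the Expected Shortfall (ES) $\nu_\tau$, it is coherent in the sense of Artzner *et al.* (1999) and remains finite for heavy-tailed losses with a finite mean. One argument offered for extremiles is that they give some weight to every outcome, whereas $\nu_\tau$ ignores the outcomes below $q_\tau$. We show that this difference decides a basic question about aggregation.

Insurers hold sums of many independent losses, and evaluating any of these measures on such a sum goes through a convolution. The classical coherent way around this is the entropic Value at Risk of Ahmadi-Javid (2012),

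$$\mathrm{EVaR}_H(X)=\inf_{s>0}\frac{\log\mathbb Ee^{sX}+H}{s},\tag{2}$$

which is the Chernoff bound read as a risk measure. It dominates $\nu_\tau$ when $H=-\log(1-\tau)$, and it is computed exactly from the marginal laws because cumulant generating functions add. However, it is infinite for every Pareto-type or lognormal loss.

Earlier results suggest that exponential moments are the price of additivity. Following Gerber (1974) and Goovaerts *et al.* (2004), Mu *et al.* (2024) proved that the monotone statistics of bounded variables that are additive under independence are the mixtures of exponential premiums and their limiting cases. On the variables with all moments finite, only the mean survives (Pomatto *et al.*, 2020). For heavy-tailed sums, formulas in terms of the marginal laws are available up to multiplicative constants (Latała, 1997; Hitczenko and Montgomery-Smith, 2001). The $L^p$ versions of (2) studied by Pichler and Schlotter (2020) rest on power moments, which do not add.

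We prove that the aggregation rule of (2) does not require exponential moments. For $1<p<2$ we determine all coherent risk measures that have a coherent majorant on $L^p$ obeying this rule. To our knowledge, no coherent measure other than the mean was known to obey it on any $L^p$ with $p<\infty$. The criterion concerns the weight given to the *favorable* outcomes. Every extremile meets it for some $p<2$. Quantiles and ES above the median have no such majorant, however many moments are assumed.

Section 2 defines exact aggregation and gives its consequences for capital allocation. Section 3 states the main results, Section 4 applies them to extremiles, expectiles and ES, and Section 5 discusses their limits. Complete proofs follow in the Supplementary Material.

## 2 The class of exactly aggregating risk measures

### 2.1 Definition and motivation

The probability space is atomless and $1\le p<\infty$. A coherent risk measure on $L^p$ is a real-valued map that is monotone, subadditive, positively homogeneous and satisfies $\rho(X+a)=\rho(X)+a$. Such a map is Lipschitz and can be written as

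$$\rho(X)=\sup_{J\in\mathcal J}\mathbb E[XJ],\tag{3}$$

where $\mathcal J$ is a set of probability densities, necessarily bounded in the dual of $L^p$ (Kaina and Rüschendorf, 2009). If $\rho$ is also law invariant, it is monotone for the convex order (Bäuerle and Müller, 2006).

**Definition.** A law-invariant coherent risk measure $\rho$ on $L^p$ *aggregates exactly* if each $X\in L^p$ has a nonincreasing *profile* $u_X:(0,\infty)\to[0,1]$, depending only on its law, such that:

- (P1) $\rho(X)=\mathbb EX+\int_0^\infty u_X(t)\,dt$.
- (P2) $u_{a+bX}(t)=u_X(t/b)$ for $a\in\mathbb R$ and $b>0$.
- (P3) $u_{X+Y}=\min(1,u_X+u_Y)$ when $X$ and $Y$ are independent.

If moreover $\rho\ge\rho_0$ on $L^p$, we call $\rho$ an *aggregating majorant* of $\rho_0$ on $L^p$.

For independent losses and positive weights, the definition gives

$$\rho\Big(\sum_{i=1}^nb_iX_i\Big)=\sum_{i=1}^nb_i\,\mathbb EX_i+\int_0^\infty\min\Big\{1,\sum_{i=1}^nu_{X_i}(t/b_i)\Big\}dt.\tag{4}$$

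Once the $n$ profiles are known, every such portfolio is evaluated by a single integral. On bounded variables, $\mathrm{EVaR}_H$ has this form, with $u_X(t)=\min[1,\{sk'(s)-k(s)\}/H]$, where $s=H/t$ and $k(s)=\log\mathbb Ee^{sX}$. The standard deviation principle also satisfies (P1)–(P3), but it is not monotone and hence not coherent.

### 2.2 Basic properties

Let $X_1,\dots,X_n\in L^p$ be independent, and write $S_A=\sum_{i\in A}X_i$.

**Proposition 1** *Suppose that $\rho$ aggregates exactly.*

*(i) The set function $A\mapsto\rho(S_A)$ is submodular. In particular, its Shapley value lies in the core.*

*(ii) If the profiles are continuous, the Euler contribution of $i\in A$ is*

$$\frac{d}{d\varepsilon}\rho(S_A+\varepsilon X_i)\Big|_{\varepsilon=0}=\mathbb EX_i+\int_0^\infty u_{X_i}(t\vee t_A)\,dt,$$

*where $t_A=\sup\{t:u_{S_A}(t)=1\}$ and $\sup\emptyset=0$. It does not increase when $A$ grows.*

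Independence matters here, since a coherent measure that is submodular over arbitrary positions is linear (Denault, 2001). Property (ii) is population monotonicity in the sense of Sprumont (1990). It has been studied for newsvendor games by Chen *et al.* (2019), and for risk-sharing pools by Blier-Wong and Lauzier (2026). Proposition 1 places no shape restriction on the marginal laws.

## 3 Exact aggregation under heavy tails

### 3.1 Existence of majorants

**Theorem 1** *Let $1<p<2$, and let $\rho_0$ be a coherent risk measure on $L^p$, represented as in (3) by a set $\mathcal J$. Then $\rho_0$ has an aggregating majorant on $L^p$ if and only if*

$$\sup_{J\in\mathcal J}\mathbb E\big[J^{-(2-p)/(p-1)}\big]<\infty.\tag{5}$$

*When (5) holds, let $H>\sup_{J\in\mathcal J}\mathbb E[J\log J]$ and $\delta>0$. The majorant $\rho$ can then be chosen with continuous profiles and with*

$$\rho(X)\le\mathrm{EVaR}_H(X)+\delta\|X\|_\infty\quad\text{for all bounded }X.\tag{6}$$

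By (6), finiteness under heavy tails costs arbitrarily little on bounded risks, compared with the Chernoff bound.

The construction replaces $\log\mathbb Ee^{X}$ by a linear functional of $\log\mathbb Ee^{itX}$ over a short interval of frequencies. Additive functionals of this kind go back to Khinchin (see Linnik and Ostrovskii, 1977). The difficulty is to make one that is convex, monotone and close to the exponential premium. This calls for a kernel with low frequencies only that nevertheless rises steeply near the origin, an effect known as superoscillation (Berry, 1994). The kernel must also stay positive when it is deconvolved by any law in a large class. We build it from the binomial coefficient with a continuous lower argument. The use of a geometric series in the deconvolution is in the spirit of Ruzsa and Székely (1988) and Pomatto *et al.* (2020).

### 3.2 Two obstructions

**Theorem 2** *(i) The mean is the only exactly aggregating risk measure on $L^1$.*

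*(ii) If $1/2<\tau<1$ and $1\le p<\infty$, the quantile $q_\tau$ has no aggregating majorant on $L^p$.*

Part (i) and the necessity of (5) come from a link between the two tails. Under exact aggregation, giving little credit for rare large gains forces a steep charge for rare large losses, and finiteness on $L^p$ limits how steep that charge can be.

### 3.3 Locally additive premiums

The same construction shows that the uniqueness of the mean in Pomatto *et al.* (2020) depends on requiring additivity for portfolios of unlimited size.

**Theorem 3** *Let $1<p<\infty$ and $b,\delta>0$. There are a law-invariant, convex, monotone and translation equivariant map $\Pi:L^p\to\mathbb R$, and an open convex set $\mathcal O\subset L^p$ containing $\{|X|\le b\}$, such that:*

*(i) $\Pi(X+Y)=\Pi(X)+\Pi(Y)$ whenever $X,Y\in L^p$ are independent and $X+Y\in\mathcal O$;*

*(ii) $|\Pi(X)-\log\mathbb Ee^X|\le\delta$ whenever $|X|\le b$.*

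## 4 Comparison of extremiles, expectiles and ES

The three families treat favorable outcomes differently. Expectile weights are bounded away from zero, the extremile weight vanishes like a power, and the ES weight vanishes on an interval.

**Theorem 4** *Let $1/2<\tau<1$ and $1\le p<\infty$. An aggregating majorant on $L^p$ exists:*

*(i) for the expectile $e_\tau$, if and only if $p>1$;*

*(ii) for the extremile $\xi_\tau$, if and only if $p>2-1/r(\tau)=\log_2(4\tau)$;*

*(iii) for neither $q_\tau$ nor $\nu_\tau$.*

The critical exponent in (ii) increases from 1 to 2 as $\tau$ runs from $1/2$ to 1. It equals $3/2$ for the expected maximum of two copies and about $1.926$ at $\tau=0.95$. At every level, therefore, the extremile has an aggregating majorant that is finite for all nonnegative Pareto-type losses with tail index $\gamma\le1/2$. This range includes the estimate $\gamma\approx0.36$ reported by Daouia *et al.* (2019) for medical insurance claims. For extremiles, (6) can be achieved with any $H>\log r-1+1/r$.

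## 5 Discussion

Coherence, exact aggregation and heavy tails are compatible. They remain compatible with a capital requirement at least as large as any given extremile, but not with one at least as large as a quantile above the median. This gives a precise sense in which it matters that extremiles use the whole distribution.

Theorem 1 is an existence result. The parameter $N$ in the construction has to be very large, and the weight attached to the remote tail is of order $2^N$ or more. We do not claim that the majorant is numerically close to $\rho_0$, or that it is comonotonically additive. The negative results concern exact aggregation, and do not exclude measures that only have the allocation properties of Proposition 1. For $p\ge2$ we settle the families in Theorem 4 but give no general criterion.

## Supplementary Material

### A Sufficiency in Theorem 1

Throughout this part, $1<p<2$, $N$ is a large integer, and

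$$\kappa=p-1,\qquad\theta=\log N,\qquad\eta=\theta^{-p/2}.$$

Thus $\theta\eta\to\infty$ and $\theta^\kappa\eta\to0$. The positive constants $c,C$ depend only on $p$ and on any subscripts they carry. The symbol $o(1)$ refers to $N\to\infty$.

Let $\mathcal E$ be the space of functions of polynomial growth whose distributional Fourier transform is supported in $[-\pi,\pi]$. For $G$ holomorphic near the segment $I=i[-\pi,\pi]$, let $G(D)$ be the Fourier multiplier on $\mathcal E$ with symbol $G(it)$. It acts as convolution with a Schwartz function, and products of symbols correspond to compositions. The symbol $\lambda$ gives differentiation, and $e^{z\lambda}$ gives $h\mapsto h(\cdot+z)$.

#### A.1 The kernel

Put $\omega(x)=(1+x)^{\kappa-1}$ for $x\ge0$ and $\omega(x)=(1+|x|)^{-\kappa-1}$ for $x\le0$. Then

$$\omega(x)\omega(y)\le4\,\omega(x+y),\qquad\omega(x)\omega(-x)=(1+|x|)^{-2}.\tag{A.1}$$

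For the inequality, assume $|x|\ge|y|$ and use $\omega(x+y)\ge\omega(2x)\ge\omega(x)/4$.

By Cauchy's beta integral,

$$b(x):=\frac{\Gamma(N+1)}{\Gamma(x+1)\Gamma(N-x+1)}=\frac1{2\pi i}\int_I(1+e^{-\lambda})^Ne^{\lambda x}\,d\lambda,\tag{A.2}$$

so $b\in\mathcal E$. This function is symmetric about $N/2$, and is positive and log-concave on $(-1,N+1)$. Uniformly on $[-1,1]$,

$$b(x)=(1+o(1))\,e^{\theta x}/\Gamma(1+x).\tag{A.3}$$

Let $B(x)=\theta^2\int_{-\infty}^xb(y)\mathbf 1(-1<y<N+1)\,dy$. Then $B$ is log-concave on $(-1,\infty)$ and $B\le2B(N/2)$. By (A.3),

$$B(x)\le C\theta e^{\theta x}\quad(x\le1),\qquad B(x)\ge c\,\theta e^{\theta x}\quad(-\tfrac12\le x\le1).\tag{A.4}$$

Fix a nonzero Schwartz function $\varphi\ge0$ in $\mathcal E$ and set $f=\omega*\varphi$. By (A.1), $c\,\omega\le f\le C\omega$. Our kernel, before normalization, is

$$w_0(x)=\theta^2\int_{-\infty}^x\omega\Big(\frac{x-y}N\Big)b(y)\,dy+\eta f(x).$$

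It belongs to $\mathcal E$, because $b$ is integrable by (A.6) below. We compare it with

$$W(x)=B(x)\,\omega(x_+/N)+\eta\,\omega(x),$$

and we write

$$\overline W(x)=\int_{-\infty}^xW(y)\,dy,\qquad Q(z)=\int_0^zy\,W(y)\,dy.$$

Note that $\overline W(0)\le C$, and that $Q(z)$ increases to infinity with $|z|$ on each half-line.

For $-1/2\le y\le N+1/2$ let $\lambda_y=\log\{(N+1-y)/(1+y)\}$. For large $N$ we have $\lambda_y\in[0,\theta+1]$ when $y\le N/2$, and $\lambda_y\in[\theta,\theta+1]$ when $y\le0$. Define

$$\mathcal M_G(x)=\theta^2\int_{-1/2}^{N+1/2}\mathbf 1(y\le x)\,\omega\Big(\frac{x-y}N\Big)G(\lambda_y)\,b(y)\,dy+\eta\,G(0)f(x).$$

**Lemma A.1** *For large $N$ we have $cW\le\mathcal M_1\le CW$, and the lower bound persists if the integral is restricted to $y\le N/2$. Also $\int_{-\infty}^0w_0\to1$. Put $w=w_0/\int_{-\infty}^0w_0$. If $0<R\le1/10$, and $G$ is holomorphic with $|G|\le A$ on the strip $|\mathrm{Im}\,\lambda|<1/R$, then*

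$$|G(D)w-\mathcal M_G|\le CA\,(R+o(1))\,W,$$

*where $o(1)$ does not depend on $G$, $A$ or $R$.*

*Proof.* We first show that

$$|G(D)b(x)-G(\lambda_x)b(x)|\le CAR\,b(x)\quad\text{for }-\tfrac12\le x\le N+\tfrac12,\tag{A.5}$$

$$|G(D)b(x)|\le CAN^{-1/2}\{1+\mathrm{dist}(x,[0,N])\}^{-4}\quad\text{otherwise}.\tag{A.6}$$

The function $G(D)b$ is obtained by inserting $G(\lambda)$ in (A.2). By the symmetry $(x,\lambda)\mapsto(N-x,-\lambda)$ we may assume $x\le N/2$.

Let $x\ge-1/2$ and $s=e^{-\lambda_x}\le1$, so that $Ns\ge c(1+x)$. Deform $I$ into the polygonal path through $-i\pi$, $\lambda_x-i\pi$, $\lambda_x+i\pi$ and $i\pi$. Stirling's formula gives

$$b(x)\ge c\,(1+s)^Ns^{-x}(1+x)^{-1/2}\ge c\,s^{-x}.$$

At $\lambda=\lambda_x+it$, the integrand of (A.2) has modulus at most $(1+s)^Ns^{-x}e^{-c(1+x)t^2}$, because $|1+se^{-it}|^2=(1+s)^2-2s(1-\cos t)$. At $\lambda=\lambda_x-v\pm i\pi$, with $0\le v\le\lambda_x$, its modulus is at most $s^{-x}\exp(-Nse^v+v/2)$. Hence the integral of this modulus times $|\lambda-\lambda_x|$ along the path is at most $Cb(x)$. Cauchy's estimate gives $|G'|\le2AR$ on $|\mathrm{Im}\,\lambda|\le\pi$, and (A.5) follows.

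For $x<-1/2$, send the vertical side of the path to $\mathrm{Re}\,\lambda=+\infty$. This gives

$$|G(D)b(x)|\le\frac A\pi\int_0^1(1-y)^Ny^{|x|-1}dy\le\frac A\pi\sup_{0<y<1}\{(1-y)^4y^{|x|-1/2}\}\int_0^1(1-y)^{N-4}y^{-1/2}dy,$$

which implies (A.6).

If $-1/2\le y\le x\wedge(N+1/2)$, the ratio $\omega((x-y)/N)/\omega(x_+/N)$ lies between $c$ and $C$. This gives $\mathcal M_1\le CW$. For the lower bound when $x>-1/2$, use

$$\theta^2\int_{-1/2}^{x\wedge N/2}b\ \ge\ B(x)/2-B(-1/2).$$

Here $B(-1/2)\le C\theta N^{-1/2}$ is negligible compared with both $\eta$ and $B(0)$. For $x\le-1/2$, the term $\eta f$ alone is at least $cW$.

Now insert (A.5) and (A.6) in the integral defining $w_0$. The error from (A.5) is at most $CARW$. The contribution of (A.6) is at most $CA\theta^2N^{-1/2}\omega(x)$ for $x\le0$. For $x>0$ it is at most $CA\theta^2N^{-1/2}\omega(x/N)$, where for $N<y\le x$ we use $\omega((x-y)/N)\le4(2+y-N)\,\omega(x/N)$. Both bounds are at most $CA\theta^3N^{-1/2}W(x)$.

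By Cauchy's estimates, $\{G(it)-G(0)\}\hat\varphi(t)$ and its first four derivatives are bounded by $CAR$. So $|G(D)\varphi-G(0)\varphi|\le CAR(1+|x|)^{-4}$, and (A.1) gives $|G(D)f-G(0)f|\le CAR\,\omega$. This proves the main estimate with $w_0$ in place of $w$.

Taking $G=1$ and letting $R\downarrow0$, we obtain from (A.3)

$$\int_{-\infty}^0w_0=\theta^2\int_{-1/2}^0|y|\,b(y)\,dy+o(1)\to1.$$

The normalization is therefore absorbed in the $o(1)$ term. ∎

**Lemma A.2** *(i) For $y\ge0$ we have $W(x+y)\ge c\,\omega(y)W(x)$.*

*(ii) Fix $R\in(0,1/10]$. For large $N$, all $x$ and all $|z|\ge R$,*

$$Q(z)\ge c_R\,\eta,\qquad W(x+z)\le C_R\,\eta^{-1}Q(z)W(x).$$

*Proof.* Part (i) follows from (A.1), since $B$ is nondecreasing.

For $|z|\ge R$ we have $Q(z)\ge\eta z^2\omega(z)/2\ge c_R\,\eta/\omega(-z)$. With (i), this proves (ii) for $z\le-R$. With (A.1), it bounds the term $\eta\,\omega(x+z)$ for $z\ge R$. It remains to bound the other term of $W(x+z)$ when $z\ge R$ and $x+z>-1$.

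Suppose $x\le-1/2$. By (i) and (A.1),

$$Q(z)\ge c\,\omega(-x)W(x+z)\int_{(x+z)_+}^zy\,dy\ge c_R(1+|x|)^2\omega(-x)W(x+z)=c_R\frac{W(x+z)}{\omega(x)}.$$

Here the integral is at least $x^2/2$ if $x+z\ge0$. Otherwise it equals $z^2/2$, and $|x|<z+1$. Since $\omega\le W/\eta$, the claim follows.

Suppose $x\ge-1/2$, and let $z_0=z\wedge N/2$. For $-1/2<y\le N/2$, the gamma representation gives $b(y-1/2)\le C\{(1+y)/N\}^{1/2}b(y)$. Integrating, and using $B\le2B(N/2)$ when $z>N/2$, we get $B(z-1/2)\le C\{(1+z_0)/N\}^{1/2}B(z_0)$. By log-concavity and (A.4),

$$\frac{B(x+z)}{B(x)}\le\frac{B(z-1/2)}{B(-1/2)}\le C_R\,\frac{z_0B(z_0)}\theta.$$

On $[0,\infty)$ we have $B'/B\le B'(0)/B(0)\le C\theta$. Integrating over $[z_0-1/\theta,z_0]$ therefore gives $Q(z)\ge c\,z_0B(z_0)/\theta$. Since $\omega(x_+/N)$ is nonincreasing in $x$, the proof is complete. ∎

#### A.2 A substitute for the cumulant generating function

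Define $\Psi\in\mathcal E$ by $\Psi(0)=0$ and $\Psi'(x)=\int_{-\infty}^xw$, so that $\Psi'(0)=1$. Call a bounded variable $Z$ *regular* if $M_Z(\lambda)=\mathbb Ee^{\lambda Z}$ has no zero on $I$. For regular $Z$, using the branch of the logarithm that vanishes at 0, set

$$\Lambda(Z)=[(\log M_Z)(D)\Psi](0),\qquad g_Z=M_Z^{-1}(D)\Psi',\qquad V(Z)=\mathbb E[Zg_Z(Z)]-\Lambda(Z).$$

These quantities are real and depend only on the law of $Z$. We have $\mathbb Eg_Z(Z)=1$ and $\Lambda(Z+a)=\Lambda(Z)+a$. Moreover, $\Lambda$ is additive over independent regular variables.

Let $Y$ be bounded and let $(Y',Z')$ be an independent copy of $(Y,Z)$. The first two derivatives of $\log M_{Z+sY}(\lambda)$ at $s=0$ are

$$\frac{\lambda\,\mathbb E[Ye^{\lambda Z}]}{M_Z(\lambda)}\qquad\text{and}\qquad\frac{\lambda^2\,\mathbb E[(Y-Y')^2e^{\lambda(Z+Z')}]}{2M_Z(\lambda)^2}.$$

Hence, at $s=0$,

$$\frac d{ds}\Lambda(Z+sY)=\mathbb E[Yg_Z(Z)],\qquad\frac{d^2}{ds^2}\Lambda(Z+sY)=\frac12\mathbb E\big[(Y-Y')^2\{M_Z^{-2}(D)w\}(Z+Z')\big].\tag{A.7}$$

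In particular $V(sZ)=s\frac d{ds}\Lambda(sZ)-\Lambda(sZ)$. So $V$ is translation invariant and additive over independent regular variables, and

$$\frac d{ds}V(sZ)=s\frac{d^2}{ds^2}\Lambda(sZ),\qquad\frac d{ds}\frac{\Lambda(sZ)}s=\frac{V(sZ)}{s^2}.\tag{A.8}$$

**Lemma A.3** *For each fixed $L>0$, $\theta\Lambda(Y/\theta)\to\log\mathbb Ee^Y$ uniformly over $|Y|\le L$.*

*Proof.* Let $Z=Y/\theta$ and $R=L/\theta$. On $|\mathrm{Im}\,\lambda|<1/R$ we have $\mathrm{Re}\,M_Z(\lambda)\ge M_Z(\mathrm{Re}\,\lambda)/2$, and hence $|(\log M_Z)''|\le6R^2$. The function $G(\lambda)=\{\log M_Z(\lambda)-\lambda\mathbb EZ\}/\lambda^2$ is therefore bounded by $3R^2$ on this strip.

Now $\Lambda(Z)=\mathbb EZ+G(D)w(0)$, and $G(\lambda_y)=G(\theta)+O(R^3)$ for $y\le0$. Lemma A.1 and (A.3), with $W(0)\le C\theta$, give

$$\theta\,G(D)w(0)=\theta^2G(\theta)+o(1)=\log\mathbb Ee^Y-\mathbb EY+o(1).\qquad∎$$

For $0<\alpha\le1/2$ and $K>0$, let $\mathcal D(\alpha,K)$ be the set of bounded $Z$ with

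$$\mathbb P(Z\ge0)\ge\alpha,\qquad\mathbb P(Z\le0)\ge\alpha,\qquad\theta\,\mathbb EQ(Z)\le K.$$

This set is stable under multiplication by $s\in[0,1]$. It imposes no common bound on $\|Z\|_\infty$.

**Lemma A.4** *Fix $\alpha$ and $K$. There are $c',C'>0$, depending only on $p,\alpha,K$, such that for large $N$ every $Z\in\mathcal D(\alpha,K)$ is regular and*

$$c'W\le M_Z^{-j}(D)w\le C'W\quad(j=1,2),\qquad c'\,\overline W\le g_Z\le C'\,\overline W.\tag{A.9}$$

*If in addition $g_Z(0)\ge1/2$, then, with $c$ depending only on $p$,*

$$M_Z^{-2}(D)w\ge cW,\qquad\mathbb P(Z>v/\theta)\le8e^{-v}+\alpha/4\quad(v\ge0).\tag{A.10}$$

*Proof.* Fix $R\in(0,1/10]$, to be chosen below. Write $M_Z=M_0+M_1$, where $M_0(\lambda)=\mathbb E[e^{\lambda Z};|Z|\le R]$. By Lemma A.2, both $\mathbb P(|Z|>R)$ and the operator norm of $M_1(D)$ for the norm $\sup|h|/W$ are at most $C_RK/(\theta\eta)=o(1)$.

For large $N$ it follows that $M_0\ge\alpha/2$ on the real axis, and so $\mathrm{Re}\,M_0\ge\alpha/4$ on $|\mathrm{Im}\,\lambda|<1/R$. Thus $Z$ is regular, and near $I$ we have the uniformly convergent expansion

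$$M_Z^{-j}=\sum_{k\ge0}\binom{-j}kM_1^kM_0^{-j-k}.$$

Lemma A.1 gives $|M_0^{-j-k}(D)w|\le C(4/\alpha)^{j+k}W$. The terms with $k\ge1$ therefore contribute $o(1)W$, and

$$\big|M_Z^{-j}(D)w-\mathcal M_{M_0^{-j}}\big|\le C_\alpha(R+o(1))\,W.\tag{A.11}$$

This gives the upper bound on $M_Z^{-j}(D)w$.

Let $m=M_0(\theta)$. By (A.4), $\theta Q(z)\ge c\int_0^{\theta z}ve^vdv$ for $0\le z\le1$, so $m\le C(1+K)$. By convexity, $M_0\le e^R\max(1,m)$ on $[0,\theta+1]$. Since $M_0>0$ on the real axis, Lemma A.1 yields

$$\mathcal M_{M_0^{-j}}\ge c(1+m)^{-2}W.$$

Choose $R$, depending only on $p,\alpha,K$, so small that for large $N$ the error in (A.11) is at most half of this lower bound and has integral at most $1/8$ over $(-\infty,0]$. Then

$$M_Z^{-j}(D)w\ge c(1+m)^{-2}W.\tag{A.12}$$

The derivative $g_Z'=M_Z^{-1}(D)w$ is integrable at $-\infty$, and $\mathbb Eg_Z(x+Z)=\Psi'(x)\to0$ as $x\to-\infty$. So $g_Z(-\infty)=0$, and (A.9) follows.

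Finally, $M_0(\lambda_y)\ge e^{-R}m$ for $y\le0$. Integrating (A.11) over $(-\infty,0]$ gives $g_Z(0)\le2/m+1/4$ for large $N$. If $g_Z(0)\ge1/2$, then $m\le8$, and (A.10) follows from (A.12) and Markov's inequality. ∎

By (A.7) and (A.9), $\Lambda$ is convex along any segment whose points are translates of members of $\mathcal D(\alpha,K)$. The next lemma shows that, along a ray, $\theta V$ passes any prescribed level before this region is left.

Fix $H>0$, and put $L=2H+2$ and $\alpha=e^{-L}$. For bounded $X$ write $X^\circ=X-q_{1-\alpha}(X)$, so that $\mathbb P(X^\circ>0)\le\alpha\le\mathbb P(X^\circ\ge0)$.

**Lemma A.5** *There is $K=K(p,H)$ such that the following holds for large $N$. If $Z=X^\circ$ satisfies $\theta\,\mathbb EQ(Z)\le K$ and $\theta V(Z)\le H$, then $\theta\,\mathbb EQ(Z)\le K/2$.*

*Proof.* By (A.4), there is $K_1=K_1(p,H)$ with $\theta Q(z)\le K_1$ for $|z|\le2(L+4)/\theta$. Consider any fixed $K\ge K_1$, and let $Y=(L/\theta)\mathbf 1(Z>0)$. The segment from $Z$ to $Y$ lies in $\mathcal D(\alpha,2K)$. By Lemma A.3, $\theta\Lambda(Y)\le\log2+o(1)\le1$. Convexity of $\Lambda$ and monotonicity of $g_Z$ give

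$$H\ge\theta V(Z)\ge\theta\,\mathbb E[Yg_Z(Z)]-\theta\Lambda(Y)\ge L\{1-g_Z(0)\}-1.$$

Thus $g_Z(0)\ge1/2$. The same argument applies to $sZ$ for $0<s\le1$, because $V(sZ)\le V(Z)$. So (A.10) holds for all these variables. In particular, $\mathbb P\{0\le Z\le(L+4)/\theta\}\ge\alpha/2$, and by (A.7) and (A.8),

$$V(Z)\ge c\int_0^1s\,\mathbb E[(Z-Z')^2W(sZ+sZ')]\,ds.$$

Restrict the expectation to $0\le Z'\le(L+4)/\theta$ and $|Z|>2(L+4)/\theta$. There $(Z-Z')^2\ge Z^2/4$, and $W(sZ+sZ')\ge cW(sZ)$ by Lemma A.2(i). Since $z^2\int_0^1sW(sz)\,ds=Q(z)$, we obtain

$$H\ge c\,\alpha\{\theta\,\mathbb EQ(Z)-K_1\}.$$

The constant $c$ does not depend on $K$. Take $K=2\{K_1+H/(c\alpha)\}$. ∎

#### A.3 Construction of the majorant

Fix $H>0$, take $\alpha$ and $K$ as above, and let $N$ be large. Steps 1 to 3 do not involve $\rho_0$.

*Step 1: profiles of bounded variables.* For constant $X$ let $u_X=0$. Otherwise let $\bar s_X>0$ solve $\theta\,\mathbb EQ(sX^\circ)=K$. By Lemmas A.4 and A.5, $s\mapsto\theta V(sX)$ increases strictly and continuously on $[0,\bar s_X]$, from 0 to a value above $H$. For $0<\beta\le1$, let $s_X(\beta)$ be the point where it equals $\beta H$, and write $s_X=s_X(1)$. Define

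$$u_X(t)=\frac\theta H\,V\Big(\Big\{\frac H{\theta t}\wedge s_X\Big\}X\Big).$$

Property (P2) is immediate. Let $X$ and $Y$ be independent and nonconstant. For $s\le\min(s_X,s_Y,s_{X+Y})$ we have $V(sX+sY)=V(sX)+V(sY)$. The minimum must therefore be $s_{X+Y}$, and (P3) follows by monotonicity of the profiles.

Put $\rho^{(\beta)}(X)=\mathbb EX+\int_0^\infty\min(\beta,u_X)$ for $0\le\beta\le1$, and $\rho=\rho^{(1)}$. Since $\Lambda(sX)/s\to\mathbb EX$ as $s\downarrow0$, (A.8) gives, for $\beta>0$ and $s=s_X(\beta)$,

$$\rho^{(\beta)}(X)=\frac{\Lambda(sX)+\beta H/\theta}s=\mathbb E[Xg_{sX}(sX)].\tag{A.13}$$

Also by (A.8), this value of $s$ minimizes the middle expression over $(0,\bar s_X]$.

*Step 2: coherence.* Each $\rho^{(\beta)}$ is positively homogeneous and translation equivariant, and $\rho^{(\beta)}\ge\mathbb E$. To prove convexity, take $\beta>0$ and bounded $X,Y$ with $X$ nonconstant. Let $t_0=1/s_X(\beta)$ and

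$$F(\varepsilon,t)=t\{\Lambda((X+\varepsilon Y)/t)+\beta H/\theta\}.$$

Quantiles are continuous for the supremum norm. By Lemma A.5, all bounded variables near $X/t_0$ are thus translates of members of $\mathcal D(\alpha,K)$. So $F$, being the perspective of a convex function, is jointly convex on a small rectangle around $(0,t_0)$.

Its derivative in $t$ is $\beta H/\theta-V((X+\varepsilon Y)/t)$, which changes sign inside the rectangle when $\varepsilon$ is small. Hence $\rho^{(\beta)}(X+\varepsilon Y)=\min_tF(\varepsilon,t)$, and this is convex near $\varepsilon=0$. It follows that $\rho^{(\beta)}$ is convex on every segment that contains no constant.

If the segment from $X$ to $Y$ contains a constant, then one of $X-\mathbb EX$ and $Y-\mathbb EY$ is a nonpositive multiple of the other. Subadditivity for this pair follows from homogeneity and $\rho^{(\beta)}\ge\mathbb E$. So $\rho^{(\beta)}$ is subadditive.

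Finally, $g_{sX}(sX)$ is a probability density, and (A.13) gives $\rho^{(\beta)}(X)\le\operatorname{ess\,sup}X$. With subadditivity, this gives monotonicity.

*Step 3: extension to $L^p$.* In this step $N$ is fixed, and constants may depend on $N$ and $H$. Then $W$ is comparable with $\omega$. So $Q(z)\le C|z|^p$, $\overline W(z)\le C(1+|z|^\kappa)$ and $z^2W(z)\le CQ(z)$.

We have $\|X^\circ\|_p\le(1+\alpha^{-1/p})\|X\|_p$. On a small ball of $L^p$, every nonconstant bounded $X$ therefore has $\bar s_X\ge1$, and

$$\rho(X^\circ)\le\Lambda(X^\circ)+H/\theta\le\mathbb E[X^\circ g_{X^\circ}(X^\circ)]+H/\theta\le C.$$

By homogeneity and subadditivity, the maps $\rho^{(\beta)}\le\rho$ are Lipschitz for $\|\cdot\|_p$, uniformly in $\beta$. They extend to law-invariant coherent risk measures on $L^p$.

For $Z\in\mathcal D(\alpha,K)$, (A.7)–(A.9) give

$$\frac d{ds}V(sZ)\Big|_{s=1}\le2\,\mathbb E\big[Z^2\{M_Z^{-1}(D)w\}(Z)\big]\le C\,\mathbb EQ(Z)\le C.$$

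So the profiles of bounded variables are uniformly Lipschitz in $\log t$.

Let bounded $X_n$ tend to $X$ in $L^p$. The continuous concave functions $\beta\mapsto\rho^{(\beta)}(X_n)$ converge uniformly on $[0,1]$. Their nonnegative derivatives $\mathrm{Leb}\{u_{X_n}>\beta\}$ thus converge almost everywhere, and in $L^1(0,1)$ by Scheffé's lemma. The $L^1$ distance between two such derivatives equals the $L^1$ distance between the two profiles.

Hence $u_{X_n}$ converges in $L^1(0,\infty)$, and pointwise by equicontinuity, to a continuous limit $u_X$ that does not depend on the sequence. Truncation preserves independence, so (P1)–(P3) pass to the limit.

*Step 4: domination.* Assume (5). As $\mathcal J$ is bounded in $L^{p/(p-1)}$, both

$$H_0=\sup_{\mathcal J}\mathbb E[J\log J]\qquad\text{and}\qquad E_0=\sup_{\mathcal J}\mathbb E\big[J^{1+1/\kappa}+J^{1-1/\kappa}\big]$$

are finite. Take $H>H_0$, and fix $A>0$.

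From (A.4), $\overline W(x)\ge ce^{\theta x}$ on $[0,1]$ and $\overline W(x)\ge cNx^\kappa$ for $x\ge1$. For $x<0$ we have $\overline W(x)\le C(e^{\theta x}+\eta|x|^{-\kappa})$. Since $\theta^\kappa\eta\to0$, there is $T=T(p,A)$ such that, for large $N$,

$$\overline W(v/\theta)\ge Av^\kappa,\qquad\overline W(-v/\theta)\le A^{-1}v^{-\kappa}\qquad(v\ge T).$$

Let $Z\in\mathcal D(\alpha,K)$ and $J\in\mathcal J$, and let $Z_T$ be $Z$ clipped to $[-T/\theta,T/\theta]$. Lemma A.3 and the entropy inequality $\log\mathbb Ee^Y\ge\mathbb E[YJ]-\mathbb E[J\log J]$ give

$$\theta\Lambda(Z_T)-\theta\,\mathbb E[Z_TJ]\ge-H_0-o(1).$$

The segment from $Z_T$ to $Z$ lies in $\mathcal D(\alpha,K)$. Integrate the first formula of (A.7) along it. Use the lower bound on $g$ in (A.9) where $Z>T/\theta$, and the upper bound where $Z<-T/\theta$. This yields

$$\begin{aligned}\theta\Lambda(Z)-\theta\,\mathbb E[ZJ]&\ge-H_0-o(1)-\mathbb E\int_0^\infty\big\{(J-c'Av^\kappa)_++(C'A^{-1}v^{-\kappa}-J)_+\big\}dv\\&\ge-H_0-o(1)-C_H\,A^{-1/\kappa}E_0.\end{aligned}$$

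Choose $A$ and then $N$ so that the last expression is at least $-H$. Applying this to $Z=s_XX^\circ$ and using (A.13), we get $\rho(X)\ge\mathbb E[XJ]$ for bounded $X$. By continuity, $\rho\ge\rho_0$ on $L^p$.

*Step 5: proof of (6).* By homogeneity we may assume that $X$ is nonconstant and $|X|\le1$. Let $s_1=\max(H/2,2H/\delta)$. Restricting the infimum in (2) to $[H/2,s_1]$ changes it by at most $\delta/2$. Indeed, smaller $s$ give values above 1, and $s^{-1}\log\mathbb Ee^{sX}$ is nondecreasing.

For $0\le s\le s_1$, the variables $sX^\circ/\theta$ lie in $\mathcal D(\alpha,K')$ for some $K'\ge K$ independent of $N$ and $X$. For large $N$, Lemma A.4 shows that $V$ increases along the ray throughout this larger region. The minimizing property stated after (A.13) therefore extends to it. By Lemma A.3,

$$\rho(X)\le\frac{\theta\Lambda(sX/\theta)+H}s\le\frac{\log\mathbb Ee^{sX}+H}s+o(1),$$

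uniformly over $|X|\le1$ and $s\in[H/2,s_1]$. This proves (6) for large $N$. ∎

### B Necessity in Theorem 1, and proof of Theorem 2

Let $\rho\ne\mathbb E$ aggregate exactly on $L^p$, where $1\le p<\infty$. Constants may now depend on $\rho$. Some density in (3) is nonconstant. Rearranging $X$ to be comonotone with it shows that

$$\rho(X)>\mathbb EX\quad\text{for every nonconstant }X.\tag{B.1}$$

#### B.1 The price of a rare jump

A function $\phi:(0,\infty)\to[0,1]$ with $\phi(s+s')=\min\{1,\phi(s)+\phi(s')\}$ is nondecreasing. It is either identically 1 or additive near 0. Hence $\phi(s)=\min(1,ks)$ for some $k\in[0,\infty]$.

By (P2) and (P3), a normal variable of variance $\sigma^2$ thus has profile $\min(1,k\sigma^2/t^2)$. Here $0<k<\infty$, by (B.1) and finiteness of $\rho$. Likewise, if $P_s$ is Poisson with mean $s$, then

$$u_{xP_s}(t)=\min\{1,s\,v(x/t)\},$$

where $v\ge0$ is nondecreasing in $|x|$ on each half-line. Define

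$$a(x)=\int_1^\infty v(x/t)\,dt.$$

For $s\le1$ we have $\|P_s\|_p\le Cs^{1/p}$. With $s=c(1+|x|)^{-p}$ and $c$ small, the profile of $xP_s$ therefore has integral less than 1, and so is less than 1 on $[1,\infty)$. It follows that $v$ is finite and

$$0\le a(x)\le C(1+|x|)^p.\tag{B.2}$$

Since $a(\pm y)=y\int_0^yv(\pm z)z^{-2}dz$ for $y\ge0$, the function $a$ is continuous. Also $a(0)=0$, and $a\not\equiv0$ by (B.1).

Monotonicity gives $\rho(-P_s)\le0$. Dividing by $s$ and letting $s\downarrow0$, we get

$$\int_0^\infty v(-z)z^{-2}dz\le1,\qquad\text{and hence}\qquad v(-y)\le y-a(-y)\le y\quad(y\ge0).\tag{B.3}$$

For a finitely supported positive measure $\ell$, let $\mathrm{CP}(\ell)$ be a compound Poisson variable with Lévy measure $\ell$, independent of the other variables present. Its profile is $\min\{1,\int v(x/t)\,\ell(dx)\}$. If $u_Z=1$ on $(0,1)$ and $u_Z<1$ on $(1,\infty)$, monotone convergence gives

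$$\lim_{s\downarrow0}\frac{\rho(Z+\mathrm{CP}(s\ell))-\rho(Z)}s=\int\{x+a(x)\}\,\ell(dx).\tag{B.4}$$

**Lemma B.1** *Let $Z\in L^p$ have law $\mu$ and satisfy $u_Z(1)<1$. Let $\chi$ be a finitely supported signed measure with $\mu*\chi\ge0$. Then, for $h>0$,*

$$\int\{a(x+h)+a(x-h)-2a(x)\}\,\chi(dx)\ge0.$$

*Proof.* Add to $Z$ an independent normal variable with $k\sigma^2=1-u_Z(1)$. The condition $\mu*\chi\ge0$ is preserved, and (B.4) now applies.

Let $\Delta=\delta_h+\delta_{-h}-2\delta_0$, and write $\chi*\Delta=\ell_1-\ell_0$ with $\ell_0,\ell_1\ge0$ finitely supported. These two measures have the same mass and the same first moment. Differentiating the compound Poisson law along $\ell_t=(1-t)\ell_0+t\ell_1$ gives

$$\mathrm{law}\{Z+\mathrm{CP}(s\ell_1)\}-\mathrm{law}\{Z+\mathrm{CP}(s\ell_0)\}=s\,\Delta*(\mu*\chi)*\int_0^1\mathrm{law}\{\mathrm{CP}(s\ell_t)\}\,dt.$$

The right side is the convolution of $\Delta$ with a positive measure. So the first variable dominates the second in convex order, and has at least as large a value of $\rho$. By (B.4), $\int a\,d(\ell_1-\ell_0)\ge0$. ∎

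Taking $Z=0$ and $\chi=\delta_x$ shows that $a$ is convex. Put $d(x)=a(x+1)+a(x-1)-2a(x)\ge0$. By (B.3), the slope of $a$ has a finite limit at $-\infty$. Hence

$$d(x)\to0\ \text{ as }x\to-\infty,\qquad\int_{-\infty}^0d(x)\,dx<\infty.\tag{B.5}$$

Since $a$ is not affine, there is $x_0$ with $d(x_0)>0$.

**Lemma B.2** *For all large $y$ we have $d(x_0+y)\ge c/\{1+v(-y)\}$. If $p<2$, then $v(-y)\ge c\,y^{2-p}-C$ for all $y\ge0$.*

*Proof.* Let $s=1/\{1+v(-y)\}$ and $Z=-yP_s$, so that $u_Z(1)<1$. Take

$$\chi=\delta_{x_0+y}-s\,\delta_{x_0}+\tfrac12s^2\,\delta_{x_0-y}.$$

For $j=0,1,2,\dots$, the mass of $\mu*\chi$ at $x_0+y-jy$ is

$$e^{-s}\frac{s^j}{j!}\cdot\frac{(j-1)(j-2)}2\ge0.$$

Lemma B.1 gives $d(x_0+y)\ge s\{d(x_0)-d(x_0-y)/2\}$, and the first claim follows from (B.5).

For large integers $n$, (B.2) and the first claim give

$$Cn^p\ge a(x_0+n)-a(x_0)-n\{a(x_0+1)-a(x_0)\}=\sum_{j=1}^{n-1}(n-j)\,d(x_0+j)\ge\frac{c\,n^2}{1+v(-n)}.$$

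The second claim follows by monotonicity of $y\mapsto v(-y)$. ∎

#### B.2 Necessity of (5)

If the majorant is the mean, every $J\in\mathcal J$ equals 1 and (5) holds. Otherwise Section B.1 applies to the majorant $\rho$.

Let $Y\ge0$ take finitely many values. Let $S$ be the sum of a Poisson(1) number of independent copies $Y_1,Y_2,\dots$ of $Y$. For convex $\phi$, the sequence $n\mapsto\mathbb E\phi(Y_1+\dots+Y_n)$ is convex. By Jensen's inequality, $S$ therefore dominates $Y$ in convex order. For $J\in\mathcal J$, (B.3) and Lemma B.2 now give

$$-\mathbb E[YJ]\le\rho(-Y)\le\rho(-S)\le-\mathbb EY+1+\mathbb Ea(-Y)\le C-c\,\mathbb EY^{2-p}.$$

The inequality between the two extremes extends to all bounded $Y\ge0$. Take $Y=\epsilon(J+1/n)^{-1/(p-1)}$. Then

$$(c\,\epsilon^{2-p}-\epsilon)\;\mathbb E\big[(J+1/n)^{-(2-p)/(p-1)}\big]\le C.$$

Fix $\epsilon$ so small that the first factor is positive, and let $n\to\infty$. This proves (5) and completes the proof of Theorem 1. ∎

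#### B.3 Proof of Theorem 2

(i) If $p=1$ and $\rho\ne\mathbb E$, Lemma B.2 gives $v(-y)\ge cy-C$. This contradicts the integral bound in (B.3).

(ii) Suppose that $\rho\ge q_\tau$, which implies $\rho\ne\mathbb E$. Fix $\epsilon\in(1/2,\tau)$. Let $X_0$ equal 0 with probability $\epsilon$ and 1 otherwise.

We claim that $u_{X_0}<1$ everywhere. If not, some multiple $Z=bX_0$ with $b>0$ satisfies the hypothesis of (B.4). For $y>0$ and small $s$, both $Z$ and $Z-yP_s$ have essential supremum $b$ and $\tau$th quantile $b$. So $\rho$ equals $b$ at both, and (B.4) gives $a(-y)=y$ for all $y>0$. By (B.3), $v$ then vanishes on the negative half-line, so that $a(-y)=0$. This contradiction proves the claim.

Lemma B.1 thus applies to $Z=yX_0$ for every $y>0$. Let $\zeta=(1-\epsilon)/\epsilon<1$ and $\chi=\sum_{j=0}^{2n}(-\zeta)^j\delta_{x+jy}$. Then

$$\mu*\chi=\epsilon\big(\delta_x+\zeta^{2n+1}\delta_{x+(2n+1)y}\big)\ge0.$$

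Letting $n\to\infty$, which (B.2) permits, we obtain

$$h_y(x):=\sum_{j\ge0}(-\zeta)^jd(x+jy)\ge0\qquad(x\in\mathbb R).$$

Since $h_y(x)+\zeta h_y(x+y)=d(x)$, it follows from (B.5) that

$$\int_0^yh_y\le\zeta^{-1}\int_{-\infty}^0d=:C_0<\infty.$$

The Laplace transform $\mathcal L(\lambda)=\int_0^\infty e^{-\lambda x}d(x)\,dx$ is holomorphic for $\mathrm{Re}\,\lambda>0$. At $\lambda=\{\log(1/\zeta)\pm i\pi\}/y$ we have $e^{-\lambda y}=-\zeta$, so

$$|\mathcal L(\lambda)|=\Big|\int_0^ye^{-\lambda x}h_y(x)\,dx\Big|\le C_0.$$

As $y$ varies, these points fill the two sides of a sector of opening less than $\pi$ around the positive axis. In that sector, (B.2) gives $|\mathcal L(\lambda)|\le C(|\lambda|^{-1}+|\lambda|^{-p-1})$. The Phragmén–Lindelöf principle, applied to $z\mapsto\mathcal L(1/z)$, shows that $|\mathcal L|\le C_0$ throughout the sector. Letting $\lambda\downarrow0$ gives $\int_0^\infty d<\infty$.

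But Lemma B.2 and (B.3) give $d(x_0+y)\ge c/(1+y)$ for all large $y$, a contradiction. ∎

### C Remaining proofs

**Proof of Proposition 1.** Write $u_i=u_{X_i}$. For each $t$, the map $A\mapsto\min\{1,\sum_{i\in A}u_i(t)\}$ is submodular, and integration proves the first claim. The Shapley value of a submodular cost game lies in its core (Shapley, 1971).

For (ii), formula (4) gives, for $|\varepsilon|<1$,

$$\rho(S_A+\varepsilon X_i)=\mathbb ES_A+\varepsilon\,\mathbb EX_i+\min_{h\ge0}\Big[h+\int_h^\infty\Big\{u_i\Big(\frac t{1+\varepsilon}\Big)+\sum_{j\in A\setminus\{i\}}u_j(t)\Big\}dt\Big].$$

The minimizers stay in a compact set. The bracket has a jointly continuous derivative in $\varepsilon$, equal to $\int_0^\infty u_i(t\vee h)\,dt$ at $\varepsilon=0$. At $\varepsilon=0$, the point $t_A$ is a minimizer. If there is an interval of minimizers, then $\sum_ju_j=1$ in its interior, so each $u_j$ is constant there and this derivative does not depend on the minimizer. The envelope theorem gives the stated formula. Finally, $t_A$ increases with $A$ and $u_i$ is nonincreasing. ∎

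**Proof of Theorem 3.** By restriction, we may assume $p<2$. Apply Steps 1 to 3 of Section A.3 with $H>2b$, and set

$$\Pi(X)=\mathbb EX+\int_H^\infty u_X(t)\,dt=\sup_{0\le\beta\le1}\{\rho^{(\beta)}(X)-\beta H\},\qquad\mathcal O=\{X:\rho(X)-\mathbb EX<H\}.$$

The second expression shows that $\Pi$ is convex, monotone and translation equivariant. The set $\mathcal O$ is open and convex, and contains $\{|X|\le b\}$.

If $X+Y\in\mathcal O$, then $u_{X+Y}<1$ on $[H,\infty)$, and (P3) gives (i). If $|X|\le b$, then $u_X(H)<1$, and (A.8) gives $\Pi(X)=\theta\Lambda(X/\theta)$. Lemma A.3 yields (ii) for large $N$. ∎

**Proof of Theorem 4.** The case $p=1$ is excluded for $e_\tau$ and $\xi_\tau$ by Theorem 2(i). A majorant on $L^p$ restricts to one on any smaller Lebesgue space, so for (i) and (ii) it is enough to check (5) when $1<p<2$.

The expectile is represented by the densities with $\operatorname{ess\,sup}J/\operatorname{ess\,inf}J\le\tau/(1-\tau)$ (Bellini *et al.*, 2014). These are bounded below by $(1-\tau)/\tau$, so (5) always holds.

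By (1) and the rearrangement inequality, $\xi_\tau$ is represented by the densities $J_\tau(U)$ with $U$ uniform on $(0,1)$. Condition (5) becomes $(r-1)(2-p)<p-1$, that is, $p>2-1/r$.

Part (iii) follows from Theorem 2(ii) and $\nu_\tau\ge q_\tau$. ∎
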